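# Quadratic Programming for Model Predictive Control Is P-Hard at Every Constant Relative Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel solvers for the quadratic programs (QPs) of model predictive control have fast iterations. We ask whether the whole solve can be fast when only low accuracy is required. For any constant $\kappa$, we reduce circuit evaluation in logarithmic space to a feasible QP with identity Hessian and polynomially scaled constraints of mixed sign. Its minimizer reveals the output of the circuit even if every constraint coefficient is multiplied by an arbitrary factor between $1/\kappa$ and $\kappa$. Hence, unless NC = P, no solver reaches this accuracy in polylogarithmic time on polynomially many processors. Under the non-uniform version of that assumption, unlimited offline computation does not help. The same reduction shows that the parallel approximability of packing and covering programs is lost when their right-hand sides are allowed to be variables. The results are worst-case statements for growing state and input dimensions, with an absolute tolerance that is inverse polynomial in the problem size.

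*Keywords:* Quadratic Programming, Model Predictive Control, Parallel Complexity, Backward Error.

## 1. INTRODUCTION

Linear model predictive control (MPC) must solve a QP within every sampling period, and a natural way to meet the deadline is to add processors. For this purpose Brand et al. [2011] proposed the Parallel Quadratic Programming (PQP) iteration, which rescales each dual variable by a ratio of two non-negative sums. One iteration parallelizes completely, whatever the signs of the data. The Newton step of an MPC solver can also be parallelized (Nielsen and Axehill [2014]). What remains is the number of iterations. Can an entire QP be solved in the class NC, that is, in polylogarithmic time on polynomially many processors?

For exact constraints the answer is no, unless every polynomial-time problem is in NC (Dobkin et al. [1979]). Approximating the objective does not change this (Serna [1991], Megiddo [1992]). These results say little about control, where coefficients are known to a few digits and constraints are enforced to a tolerance. The standard reduction chains the constraints of successive gates. An inverse polynomial error, magnified by a constant factor in each constraint, erases the answer after logarithmically many levels, and circuits that shallow are easy.

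Tolerances do help in important cases. Linear programs with non-negative data are P-complete to solve exactly (Trevisan and Xhafa [1998]), yet they can be solved to any constant relative accuracy in NC (Luby and Nisan [1993]). This extends to mixed packing and covering constraints (Young [2001]). For pure packing and covering, the number of rounds is now nearly linear in the inverse accuracy (Diakonikolas and Kornowski [2026]). For positive semi-definite linear systems, a small normwise backward error is reached in a number of iterations independent of the conditioning (Dereziński et al. [2026]). One might therefore hope for a ratio-based method that needs no sign restrictions and reaches a fixed relative tolerance in polylogarithmically many iterations.

In this paper we show that such a method would imply NC = P. This holds for every constant tolerance, however large, and for feasible QPs with identity Hessian and polynomially scaled data. The minimizers of the hard instances barely move under the permitted perturbations.

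The closest earlier work concerns proof systems. Feige and Kilian [1997] verify long computations by short games with hidden information, using binary search over time. Scaled down and written in the sequence form of Koller et al. [1996], their games suggest hardness at inverse polylogarithmic tolerances under quasi-polynomial reductions. Kalai et al. [2016] use the no-signaling proofs of Kalai et al. [2014] to show that approximate linear programming over a preprocessed polytope is hard, again under quasi-polynomial reductions. To our knowledge, hardness under logarithmic-space reductions with relaxed constraints of the present kind has not been shown before.

Our proof combines several known ideas:

- interval halving (Savitch [1970]);
- fingerprints of a memory (Blum et al. [1994]);
- random folding of claims (Lund et al. [1992], Goldwasser et al. [2015]);
- a backtracking walk on a tree extended by a path (Feige et al. [1994]).

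The main new component is a linear fingerprint with $O(\log n)$ bits. A false claim about one of $n$ memory cells can be traced to a false fingerprint, with inverse polynomial error, by a dialogue of $O(\log n)$ bits in total. This keeps the reduction polynomial.

Section 2 describes the reduction and Section 3 proves it correct. Section 4 draws the consequences for QP solvers and MPC, and Section 5 lists open questions.

## 2. THE REDUCTION

### 2.1 MPC Problem and Tolerance

We consider the QP

$$\min_U\ \tfrac12\|U\|^2-U_1\quad\text{s.t.}\quad VU\le W,\quad U\ge0, \tag{1}$$

with $W>0$. It asks for the projection of the unit vector $e_1$ onto a polyhedron containing the origin. It is therefore strictly convex and feasible, as Brand et al. [2011] assume. The Appendix writes it as an MPC problem.

The *size* $N$ is the number of variables plus the number of rows of $V$. The QP is *polynomially scaled* if all non-zero entries of $V$ and $W$ have magnitudes in $[N^{-3},N^3]$.

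A *$\kappa$-perturbation* of (1) multiplies each entry of $V$ and $W$ by its own factor in $[1/\kappa,\kappa]$. Let $V^\pm=\max(\pm V,0)$. A vector $U\ge0$ is feasible for some $\kappa$-perturbation exactly when

$$V^+U\le\kappa^2\,(V^-U+W). \tag{2}$$

This is a componentwise test in the sense of Oettli and Prager [1964]. Since $W>0$, it includes an absolute tolerance.

### 2.2 Assumptions on the Circuit

A circuit has $n=2^m$ gates, with $m\ge2$, and an input $\xi\in\{0,1\}^d$, with $d<n$. Its gate values are $v_t=\xi_t$ for $t\le d$, and

$$v_t=\mathrm{NAND}\big(v_{a(t,1)},v_{a(t,2)}\big),\qquad a(t,i)<t,$$

for $t>d$. The output is $v_n$. Deciding whether $v_n=1$ is P-complete under logarithmic-space reductions (Ladner [1975], Greenlaw et al. [1995]). Unused gates can be inserted to make $n$ a power of two.

The *memory* after $t$ gates is $v^t=(v_1,\dots,v_t,0,\dots,0)$.

### 2.3 Comparison Systems

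We first reduce to a *comparison system*. It has variables $\zeta\ge0$ and rows

$$\sum_{j\in S}\zeta_j\le\sum_{j\in S'}\zeta_j+c, \tag{3}$$

where $S$ and $S'$ are disjoint, $c\in\{0,1\}$, and at least one side has at most one term. Each row is thus a packing or covering constraint whose bound may be a variable. The size $N$ again counts variables and rows.

A *$(K,\delta)$-solution* is a vector $\zeta\ge0$ that satisfies, for every row,

$$\sum_{j\in S}\zeta_j\le K\Big(\sum_{j\in S'}\zeta_j+c\Big)+\delta. \tag{4}$$

The problem $\mathrm{Gap}(K,\delta)$ is to distinguish two cases:

- the system has an exact 0/1 solution with $\zeta_1=1$;
- every $(K,\delta)$-solution has $\zeta_1\le\frac12$.

It is in P, by linear programming.

### 2.4 Fingerprint Update Law

Fix an integer $K\ge2$. Let $p$ be the least prime with $p\ge K^{22}$, let $\mathbb F$ be the field with $p$ elements, and put $L=3m$.

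Take a complete binary tree with leaves $1,\dots,n$ at height $0$. Extend it above its root by a path, up to height $L$. The vertices of heights $m,\dots,L$ form the *stem*.

Given $v\in\mathbb F^n$, place $v$ on the leaves and $0$ on all other vertices. Then perform $L$ rounds, driven by *coins* $R=(r_1,\dots,r_L)$ with $r_\ell\in\mathbb F^2$. In round $\ell$, every vertex $w$ whose height has the parity of $\ell$ is updated by

$$\mathrm{val}(w)\leftarrow \mathrm{val}(w)+\sum_k (r_\ell)_k\,\mathrm{val}(k\text{-th child of }w).$$

The sum has two, one or no terms. The *fingerprint* $H_R(v)\in\mathbb F^{2m+1}$ is the list of final values on the stem. It is linear in $v$.

Let $w$ have height less than $\ell$. Its *head* in round $\ell$ is $w$ itself if its height has the parity of $\ell$, and its parent otherwise. Its *cell* consists of the head and the head's children. Round $\ell$ acts on the values in a cell by an invertible linear map, since it only adds a combination of the children to the head.

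A *dialogue* of length $|h|=\ell\le L$, starting at a leaf $w_0$, is a sequence

$$h=(b,\ q_1,r_1,w_1,\ \dots,\ q_\ell,r_\ell,w_\ell).$$

The bit $b$ is the initial *claim* about the value at $w_0$. In round $k$:

- the *message* $q_k$ assigns field elements to the cell of $w_{k-1}$, and agrees with the current claim at $w_{k-1}$;
- $r_k\in\mathbb F^2$ is the coin;
- $w_k$ is any vertex of that cell, and the new claim is the value at $w_k$ obtained by applying round $k$ to $q_k$.

The height of $w_k$ is at most $k$, so all these cells are defined. A dialogue of length $L$ *contradicts* $f\in\mathbb F^{2m+1}$ if $w_L$ lies on the stem and the last claim differs from $f(w_L)$.

### 2.5 Reduction Steps

Below, $R$ ranges over $(\mathbb F^2)^L$, and $f,f',g$ range over $\mathbb F^{2m+1}$. Each row is imposed for all values of its free indices.

**Step 1 (reads).** For each $t>d$ and $i\in\{1,2\}$, take a separate copy of the following variables and rows, built on the dialogues that start at the leaf $a(t,i)$.

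There is a variable $y(h,q)$ for each dialogue $h$ with $|h|<L$ and each possible next message $q$. We write $y(h)=1$ if $|h|=0$, and $y(h)=y(h',q)$ if $h=(h',q,r,w)$.

There are also variables $z(h;R,f)$ and $z(h,q;R,f)$, for those $h$ whose coins form an initial segment of $R$. For $|h|=\ell<L$ the rows are

$$\sum_q y(h,q)\le y(h), \tag{5}$$

$$z(h;R,f)\le\sum_q z(h,q;R,f), \tag{6}$$

$$z(h,q;R,f)\le z\big((h,q,r_{\ell+1},w);R,f\big)\quad\text{for each $w$ in the cell.} \tag{7}$$

For $|h|=L$ the row is

$$z(h;R,f)\le\begin{cases}0&\text{if $h$ contradicts $f$,}\\ y(h)&\text{otherwise.}\end{cases} \tag{8}$$

Informally, $y$ is the strategy of a prover who cannot see future coins. The variable $z$ measures how well that strategy avoids contradicting $f$, whichever vertices are challenged.

**Step 2 (gates).** For each dyadic subinterval $I$ of $[0,n]$ with integer endpoints, introduce variables $\mu_I(R,f,f')$. For $t\le d$, impose

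$$\mu_{[t-1,t]}(R,f,f')\le\mathbf 1\big[f'=f+\xi_tH_R(e_t)\big]. \tag{9}$$

For $t>d$, introduce variables $\sigma_t(R,f,b_1,b_2)$, indexed by two bits, and impose

$$\mu_{[t-1,t]}(R,f,f')\le\sum_{b_1,b_2}\sigma_t(R,f,b_1,b_2), \tag{10}$$

$$\sigma_t(R,f,b_1,b_2)\le z_{t,i}\big((b_i);R,f\big),\qquad i=1,2. \tag{11}$$

The sum in (10) is over the pairs with $f'=f+\mathrm{NAND}(b_1,b_2)H_R(e_t)$. For $t=n$, the pairs must also satisfy $\mathrm{NAND}(b_1,b_2)=1$.

**Step 3 (halving).** For each such interval $I$ of length at least two, with left half $I'$ and right half $I''$, introduce variables $\tau_I(R,f,g,f')$ and impose

$$\mu_I(R,f,f')\le\sum_g\tau_I(R,f,g,f'), \tag{12}$$

$$\sum_{f'}\tau_I(R,f,g,f')\le\mu_{I'}(R,f,g),\qquad \tau_I(R,f,g,f')\le\mu_{I''}(R,g,f'). \tag{13}$$

**Step 4 (output).** Introduce $\zeta_1$ and impose, for every $R$,

$$\zeta_1\le\sum_{f'}\mu_{[0,n]}(R,0,f'). \tag{14}$$

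## 3. PROOF OF HARDNESS

Write $f_t^R=H_R(v^t)$ for the true fingerprint at time $t$. By linearity, $f_0^R=0$ and $f_t^R=f_{t-1}^R+v_tH_R(e_t)$. The proof has four parts:

1. The system is small, and the true computation solves it when $v_n=1$.
2. A false claim about a leaf reaches the stem unless many coins are exceptional.
3. A false read therefore has little weight together with a true fingerprint.
4. A false output requires a false read at some gate, and halving locates that gate while using the tolerance only $O(m)$ times.

**Lemma 3.1.** *The system has size $p^{2L}\le N\le n^{O(\log K)}$ and can be written down in space $O(\log n\log K)$. The input $\xi$ affects only the constants $c$, and does so affinely.*

*Proof.* There are $p^{2L}$ rows (14). Each round of a dialogue consists of at most five field elements and a choice among at most three vertices. Every variable and row therefore has a name of $O(m\log p)$ bits, and $p\le2K^{22}$.

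Within that space we can enumerate the names, follow a dialogue, and test whether a variable occurs in a row. To compute $H_R(e_t)$, it suffices to store the values on the path from leaf $t$ to the top, because all other values stay zero.

The input occurs only on the right of (9), which equals

$$(1-\xi_t)\mathbf 1[f'=f]+\xi_t\mathbf 1[f'=f+H_R(e_t)].\qquad■$$

**Lemma 3.2.** *If $v_n=1$, the system has an exact 0/1 solution with $\zeta_1=1$, in which every sum has at most one non-zero term.*

*Proof.* In the copy $(t,i)$ of Step 1, call $h$ or $(h,q)$ *truthful* if its initial bit and all its messages are the true values for the memory $v^{t-1}$ and its own coins. A truthful $h$ with $|h|<L$ has exactly one truthful next message $q$. Every extension $(h,q,r,w)$ is then truthful.

Set $y(h,q)=1$ on truthful pairs. Set $z=1$ when its first argument is truthful and $f=f_{t-1}^R$. Set all other $y$ and $z$ to zero. Rows (5)–(7) hold by the preceding observation. Row (8) holds because the last claim of a truthful dialogue is true.

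Set $\sigma_t$, $\mu_I$ and $\tau_I$ equal to $1$ when their fingerprints and bits are the true ones at the corresponding times, and to $0$ otherwise. With $\zeta_1=1$, rows (9)–(14) hold. The assumption $v_n=1$ is used in (10) for $t=n$. ■

Now fix a copy $(t,i)$. Truth refers to the memory $v^{t-1}$ and to the coins of the dialogue in question. Call a dialogue *guided* if its initial bit is false and each $w_k$ is chosen by this rule:

> Take the head of the cell if the resulting claim is false. Otherwise take the first child for which it is false.

Call a round *lucky* if the second alternative applies, and let $\lambda(h)$ be the number of lucky rounds.

**Lemma 3.3.** *(a) For a guided $h$ with $|h|<L$ and any next message, the rule is well defined for all $p^2$ coins, and at most $p$ of them make the round lucky.*

*(b) A guided $h$ of length $L$ with coins $R$ and $\lambda(h)\le m$ contradicts $f_{t-1}^R$.*

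*Proof.* (a) The current claim is false, so the message differs from the true values on the cell by a non-zero vector $e$. The round is invertible on the cell. Hence some updated value is false, and the rule is well defined.

The updated error at the head is

$$e_{\rm head}+\sum_k r_k\,e_{{\rm child}\ k},$$

where $r$ is the coin. This affine function of $r\in\mathbb F^2$ is not identically zero, so it has at most $p$ zeros.

(b) Let $\pi_k$ be the height of the head in round $k$. Then $\pi_1=1$ and $\pi_k\equiv k\pmod 2$.

If round $k$ is not lucky, $w_k$ is the head. The next head is its parent, so $\pi_{k+1}=\pi_k+1$. If round $k$ is lucky, $w_k$ has height $\pi_k-1\equiv k+1\pmod2$. It is then the next head, so $\pi_{k+1}=\pi_k-1$.

It follows that $w_L$ has height at least $L-2\lambda(h)\ge m$. It lies on the stem, and the claim about it is false. ■

For the next two lemmas, fix a $(K,N^{-2})$-solution and put $\Delta=1/N\le p^{-m}$. Adding any set of distinct rows in the form (4) gives an inequality $X\le KY+\Delta$. Since $K\ge2$, this implies

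$$X+\Delta\le K(Y+\Delta). \tag{15}$$

We write $\mathbb E$ for the average over $R$.

**Lemma 3.4.** *Let $b=1-v_{a(t,i)}$ and $A_{t,i}(R)=z_{t,i}\big((b);R,f_{t-1}^R\big)$. Then*

$$\mathbb E\,A_{t,i}+\Delta\le K^{12m+3}p^{-m}.$$

*Proof.* Let $\mathcal G_\ell$ be the set of guided dialogues of length $\ell$. Let $\mathcal G_\ell(R)$ consist of those whose coins begin $R$, and define

$$X_\ell(R)=\sum_{h\in\mathcal G_\ell(R)}z(h;R,f_{t-1}^R).$$

Then $X_0=A_{t,i}$.

Add the rows (6) over $h\in\mathcal G_\ell(R)$. Then add the rows (7) over these $h$ and all $q$, with $w$ chosen by the rule. Two applications of (15) give

$$X_\ell+\Delta\le K^2(X_{\ell+1}+\Delta).$$

Finally add the rows (8) over $\mathcal G_L(R)$. By Lemma 3.3(b),

$$A_{t,i}(R)+\Delta\le K^{2L+1}\Big(\sum_{h\in\mathcal G_L(R),\ \lambda(h)>m}y(h)+\Delta\Big). \tag{16}$$

To bound the right side, define

$$\omega(h)=p^{\lambda(h)-2|h|}\le1,\qquad Z_\ell=\sum_{h\in\mathcal G_\ell}\omega(h)\,y(h).$$

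Thus $Z_0=1$. Fix $h\in\mathcal G_\ell$ and a message $q$. The $p^2$ guided extensions of $(h,q)$ all share the variable $y(h,q)$. By Lemma 3.3(a), their weights sum to at most

$$\omega(h)\big(p\cdot p^{-1}+p^2\cdot p^{-2}\big)=2\omega(h).$$

The rows (5) now give

$$Z_{\ell+1}\le2\sum_{h\in\mathcal G_\ell}\omega(h)\sum_qy(h,q)\le2(KZ_\ell+\Delta).$$

Hence $Z_{\ell+1}+\Delta\le2K(Z_\ell+\Delta)$, and so $Z_L\le2(2K)^L$.

Each dialogue of length $L$ belongs to exactly one of the $p^{2L}$ sequences $R$. The average of the sum in (16) is therefore at most $p^{-m}Z_L$. We obtain

$$\mathbb E\,A_{t,i}+\Delta\le K^{2L+1}\cdot3(2K)^Lp^{-m}\le K^{4L+3}p^{-m}.\qquad■$$

**Lemma 3.5.** *If $v_n=0$, then $\zeta_1\le n^{-3}$.*

*Proof.* For $t<n$, call $f'$ *wrong at $t$* if $f'\ne f_t^R$. Call every $f'$ wrong at $n$. Define

$$B_{[s,t]}(R)=\sum_{f'\text{ wrong at }t}\mu_{[s,t]}(R,f_s^R,f').$$

*Single gates.* For $t\le d$, the rows (9) give $B_{[t-1,t]}\le\Delta$.

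For $t>d$, add the rows (10) with $f=f_{t-1}^R$ over all wrong $f'$. Each pair $(b_1,b_2)$ occurs at most once, because it determines $f'$. The true pair does not occur. For $t<n$ it produces $f_t^R$, and for $t=n$ it is excluded because $v_n=0$.

Of the three remaining pairs, two have a false first bit and the third has a false second bit. The rows (11) and inequality (15) give

$$B_{[t-1,t]}+\Delta\le K^2\,(2A_{t,1}+A_{t,2}+\Delta).$$

By Lemma 3.4 and $3\le K^2$, for every $t$,

$$\mathbb E\,B_{[t-1,t]}+\Delta\le K^{12m+7}p^{-m}. \tag{17}$$

*Halving.* Let $I=[s,t]$ have midpoint $t'$. Add the rows (12) with $f=f_s^R$ over all $f'$ that are wrong at $t$. Split the resulting sum of $\tau_I$ according to whether $g=f_{t'}^R$. That sum is at most

$$\sum_{g\ne f_{t'}^R}\ \sum_{f'}\tau_I(R,f_s^R,g,f')+\sum_{f'\text{ wrong at }t}\tau_I(R,f_s^R,f_{t'}^R,f').$$

Apply the first family of rows (13) to the first part and the second family to the second. This gives

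$$B_I+\Delta\le K^2\,(B_{I'}+B_{I''}+\Delta).$$

There are $m$ levels of halving, so

$$B_{[0,n]}+\Delta\le K^{2m}\sum_{t=1}^n\big(B_{[t-1,t]}+\Delta\big).$$

*Output.* Row (14) gives $\zeta_1\le K(B_{[0,n]}(R)+\Delta)$ for every $R$. Average over $R$, and use (17), $n\le K^m$, $m\ge2$ and $p\ge K^{22}$:

$$\zeta_1\le K^{2m+1}\,n\,K^{12m+7}p^{-m}\le K^{15m+8}K^{-22m}\le K^{-3m}\le n^{-3}.\qquad■$$

**Theorem 1.** *For every constant $K\ge1$, the problem $\mathrm{Gap}(K,N^{-2})$ is P-complete under logarithmic-space reductions.*

*Proof.* Increasing $K$ only strengthens the second case of the promise, so we may take $K$ to be an integer at least $2$. Lemmas 3.1, 3.2 and 3.5 then give the reduction. ■

**Theorem 2.** *Let $\kappa\ge2$ be an integer. From a circuit with $n$ gates one can construct, in space $O(\log n\log\kappa)$, a QP (1) of size $N=n^{O(\log\kappa)}$, with $V$ independent of the input and $W=W_0+G\xi$. For every $\xi\in\{0,1\}^d$ the QP is polynomially scaled, and the minimizer $\tilde U$ of each of its $\kappa$-perturbations satisfies*

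$$\|\tilde U-v_n\,e_1\|\le1/n .$$

*Moreover, if $v_n=0$, every $U\ge0$ satisfying (2) has $U_1\le n^{-3}$.*

*Proof.* Build the comparison system with $K=\kappa^4$. Substitute $\zeta_1=U_1$, and $\zeta_j=nN\,U_j$ for $j>1$. Replace each row (3) by

$$\sum_{j\in S}\zeta_j-\kappa^2\sum_{j\in S'}\zeta_j\le\kappa^2c+\kappa^{-2}N^{-2}. \tag{18}$$

Since $N\ge p^{2L}\ge\kappa^2n$, the QP is polynomially scaled. Lemma 3.1 gives the size, the space bound and the dependence on $\xi$.

Suppose $v_n=1$. Let $U^\circ$ correspond to the solution in Lemma 3.2. In any $\kappa$-perturbation, the left side of (18) at $U^\circ$ is at most

$$\kappa\Big(\sum_S\zeta_j-\sum_{S'}\zeta_j\Big)\le\kappa c,$$

and the right side is at least $\kappa c$. So $U^\circ$ is feasible. Because $\tilde U$ is the feasible point nearest to $e_1$,

$$\|\tilde U-e_1\|\le\|U^\circ-e_1\|\le\sqrt N/(nN)\le1/n.$$

Suppose $v_n=0$. For the rows (18), inequality (2) says exactly that $\zeta$ is a $(\kappa^4,N^{-2})$-solution. Lemma 3.5 gives $U_1\le n^{-3}$, and this applies in particular to $\tilde U$. The origin is feasible and has cost zero, so

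$$\|\tilde U\|^2\le2\tilde U_1\le n^{-2}.\qquad■$$

*Remark:* The cost may be perturbed too. Multiply each diagonal entry of the Hessian, and the linear coefficient, by a factor in $[1/\kappa,\kappa]$. If $v_n=1$, the feasible point $U^\circ/(2\kappa^2)$ has cost at most $-1/(4\kappa^3)$, because $\|U^\circ\|^2\le2$. The cost of any $U\ge0$ is at least $-\kappa U_1$, so $\tilde U_1\ge1/(4\kappa^4)$. If $v_n=0$, we still have $\tilde U_1\le n^{-3}$. The two cases remain separated for large $n$.

## 4. CASE STUDY

### 4.1 Example I: Stand-alone QP

**Corollary 4.1.** *Fix $\kappa\ge1$. Each of the following tasks is P-hard on polynomially scaled QPs (1), and so is not in NC unless NC = P:*

*(a) find a vector within distance $1/5$ of the minimizer of some $\kappa$-perturbation;*

*(b) find $U\ge0$ that satisfies (2) and whose cost exceeds the unperturbed optimum by at most $1/4$.*

*Proof.* We may increase $\kappa$ to an integer at least $2$ and apply Theorem 2. Recall that $n\ge4$.

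In (a), the first entry of the answer exceeds $1/2$ exactly when $v_n=1$.

In (b), the cost equals $\frac12\|U-e_1\|^2-\frac12$. If $v_n=1$, then $\|U-e_1\|^2\le n^{-2}+\frac12\le\frac9{16}$, so $U_1\ge\frac14$. If $v_n=0$, then $U_1\le\frac1{64}$. ■

The corollary covers every iterative method whose initialization and steps are in NC. One example is PQP, run with polynomially many digits. Unless NC = P, no such method meets either criterion on all these instances within polylogarithmically many iterations.

### 4.2 Example II: MPC with Offline Design

In MPC the matrices are known in advance, and only the measured state changes online. Explicit MPC exploits this by precomputing the control law (Bemporad et al. [2002]). Theorem 2 applies here because $\xi$ enters only through $W$.

**Corollary 4.2.** *Fix $\kappa$. Suppose that each parametric QP of Theorem 2 has a controller that maps every $\xi\in\{0,1\}^d$ to an answer to task (a). Let the controller be a bounded fan-in Boolean circuit of size $N^{O(1)}$ and depth $D(N)$, with $D$ non-decreasing, designed with unlimited offline computation. Then every circuit with $n$ gates has an equivalent circuit of size $n^{O(1)}$ and depth $D(n^{O(1)})+O(\log n)$.*

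*Proof.* Append to the controller a comparison of its first output with $1/2$. ■

In particular, controllers of polynomial size and polylogarithmic depth would place P in non-uniform NC.

### 4.3 Example III: Other Tolerances

Hardness persists when the tolerance grows with the size, under a stronger assumption. Logarithms here are to base $2$.

**Corollary 4.3.** *Fix $\gamma\in(0,1)$. If either task of Corollary 4.1 is in NC for $\kappa=2^{(\log N)^{1-\gamma}}$, then EXP = PSPACE. The same holds for $\mathrm{Gap}(K,N^{-2})$ with $K=2^{(\log N)^{1-\gamma}}$.*

*Proof.* Choose an integer $a$ with $a/(a+1)>1-\gamma$, and run the reduction with tolerance $2^{m^a}$. Then $\log N=O(m^{a+1})$, so for large $n$ this tolerance exceeds $2^{(\log N)^{1-\gamma}}$.

The reduction uses polylogarithmic space. So does any NC algorithm (Borodin [1977]). Circuit evaluation would therefore be in polylogarithmic space, and padding gives EXP = PSPACE. ■

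For comparison systems, the exponent $1-\gamma$ cannot be raised beyond $1$. The following argument is a truncated form of the max-plus iteration of Cuninghame-Green and Butkovič [2003].

**Proposition 4.4.** *If every row has at most $\rho$ terms on its left side, then $\mathrm{Gap}(2\rho,\delta)$ is in NC for every inverse polynomial $\delta$.*

*Proof.* Write the system as $P\zeta\le C\zeta+c$, and start from $\zeta^0=\mathbf 1$. Obtain $\zeta^k$ from $\zeta^{k-1}$ by setting to zero each variable on the left of a row whose right side vanishes at $\zeta^{k-1}$.

By induction, $\zeta^k$ dominates every exact 0/1 solution. Also $P\zeta^k\le\rho(C\zeta^{k-1}+c)$. Hence $\bar\zeta=\sum_{k=1}^T2^{k-T}\zeta^k$ satisfies

$$P\bar\zeta\le2\rho\,(C\bar\zeta+c)+\rho\,2^{1-T}C\mathbf 1 .$$

For $T=O(\log(N/\delta))$, this makes $\bar\zeta$ a $(2\rho,\delta)$-solution. Thus $\bar\zeta_1\ge1$ in the first case of the promise, and $\bar\zeta_1\le\frac12$ in the second. ■

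Sparse systems are therefore easy at large tolerances. They remain hard at moderately small ones.

**Corollary 4.5.** *$\mathrm{Gap}(1+1/\log N,\ N^{-4})$ is P-complete for systems with at most three variables per row.*

*Proof.* Start from the system with $K=4$, of size $N_0$. Expand each long sum along a balanced binary tree of new variables. For a sum on the right, use the rows $\zeta_{\rm node}\le\zeta_{\rm left}+\zeta_{\rm right}$. For a sum on the left, use the reverse rows. In both cases, identify the root with the other side of the original row.

By Lemma 3.2, the partial sums extend the 0/1 solution.

Conversely, the new size is $N\ge N_0$, and each tree has depth at most $\log N_0+1$. The accumulated factor along a tree is at most $(1+1/\log N_0)^{\log N_0+1}\le4$. The accumulated additive error is at most $4N_0N^{-4}\le N_0^{-2}$. A relaxed solution of the new system thus restricts to a $(4,N_0^{-2})$-solution of the old one, and Lemma 3.5 applies. ■

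## 5. CONCLUSIONS AND FUTURE WORK

With general linear constraints, a QP remains P-hard at every constant relative tolerance, even with identity Hessian and polynomially scaled data. Unless NC = P, a polylogarithmic guarantee for a parallel MPC solver must therefore use further structure, such as the signs of the data or a small dimension.

The results are asymptotic. The polynomial in the reduction has a large degree, the absolute tolerance is inverse polynomial, and nothing is claimed for plants of fixed dimension or for typical instances.

Two questions remain open here:

- Are systems with three variables per row P-complete at some constant tolerance $1+\varepsilon$?
- For general comparison systems, where between $2^{(\log N)^{1-\gamma}}$ and $2N$ does the problem become parallelizable?

## 6. APPENDIX

*Eq. (1) as an MPC problem.* Take $V$, $W_0$ and $G$ from Theorem 2. Consider the linear time-invariant plant with state $(\xi,\eta)$ and dynamics

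$$\xi_{k+1}=0,\qquad \eta_{k+1}=Vu_k-G\xi_k .$$

Its state matrix is nilpotent, so the plant is stable. Use a window of length one, the cost $\frac12\|u_k-e_1\|^2$, and the bounds $u_k\ge0$ and $\eta_{k+1}\le W_0$.

Eliminating $\eta_{k+1}$ gives (1), up to a constant in the cost, with $U=u_k$ and $W=W_0+G\xi_k$. The perturbations in this paper act on these condensed data $V$ and $W$. ■
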